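# Sufficiency of First Order Conditions in Constrained Chebyshev Approximation by Analytic Families on an Interval

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Andreassen and Watson [2] proved that a condition of "zero in the convex hull" type is necessary for a constrained local best approximation. In the converse direction they obtained only a *weak* local best approximation, that is, a point admitting no open cone of descent directions. They noted that the word "weak" can be omitted for rational functions. Without constraints it can also be omitted when the tangent spaces are Haar spaces (Wulbert [18], Braess [6]), and under convexity hypotheses going back to Meinardus and Schwedt [15] and Krabs [14]. Brosowski [7] characterized the validity of the related Kolmogorov criterion by a sign property. For general families one has second order conditions [4, 9], to be checked for each function approximated. We know of no published result which recovers the form of a family on an interval from the sufficiency of the first order condition.

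This paper gives two such results. Both concern analytic families with $n\ge3$ free parameters which satisfy the nondegeneracy assumption (A) below. They say that "weak" can be omitted for all data if and only if, after local changes of parameters, the family is defined implicitly by an equation linear in the parameters. Theorem 2 allows inequality constraints with arbitrary bounds, and assumes the existence of tangent functions with $n+2$ suitably placed simple zeros. Theorem 3 treats equality constraints, or none, when the derivatives of the family are meromorphic in $x$ and the direction of its gradient separates all but countably many pairs of points. Then $n$ interior zeros are enough, and this number is best possible. Within that class, therefore, Haar families and implicitly linear families are the only ones for which the condition is sufficient, apart from failures of the Haar property involving an endpoint.

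The use of a projective connection to straighten families of hypersurfaces comes from web geometry; see Pirio [16] and Goldberg and Lychagin [12]. Related flatness theorems are found in the theory of webs of higher codimension [1, 11], and in [13] for systems of paths with an abundance of totally geodesic hypersurfaces. On an interval, only finitely many such hypersurfaces through each path are available.

Let $U\subset\mathbb R^n$ be open and connected. Let $\phi,p_1,\dots,p_m$ and their first derivatives in $\alpha$ be continuous on $[a,b]\times U$. The *data* are $f\in C[a,b]$ and bounds $l_j\le u_j$, each continuous or identically infinite. With $r(\alpha)=f-\phi(\cdot,\alpha)$, we seek to minimize the uniform norm $\|r(\alpha)\|$ over
$$\Omega=\{\alpha\in U\mid l_j(x)\le p_j(x,\alpha)\le u_j(x),\ x\in[a,b],\ j=1,\dots,m\}.$$

Let $T$ be the disjoint union of copies $X_0,\dots,X_m$ of $[a,b]$, and put $g=\phi$ on $X_0$ and $g=p_j$ on $X_j$. We write $v(t,\alpha)$ for the gradient of $g$ in $\alpha$, and $H(t,\alpha)[\xi]$ for its Hessian quadratic form. The *tangent functions* are $w_\xi(t)=v(t,\alpha)\cdot\xi$. The argument $\alpha$ is omitted when it is fixed.

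**DEFINITION 1.** A *certificate* at $\alpha\in\Omega$ consists of distinct points $t_1,\dots,t_q\in T$, at least one in $X_0$, and nonzero numbers $\lambda_i$, such that

(i) $v(t_i)\ne0$ and $\sum\lambda_iv(t_i)=0$;

(ii) $r(t_i,\alpha)=\operatorname{sign}(\lambda_i)\|r(\alpha)\|$ if $t_i\in X_0$;

(iii) at any other $t_i$, the lower bound is attained if $\lambda_i>0$ and the upper bound if $\lambda_i<0$.

It is *minimal* if any $q-1$ of the $v(t_i)$ are independent.

**DEFINITION 2.** The family $g$ is *linearizable* if each point of $U$ has an open neighborhood $V$ with smooth coordinates in which $V$ is convex and
$$\operatorname{sign}\big(g(t,\beta)-g(t,\alpha)\big)=\operatorname{sign}\big(v(t,\alpha)\cdot(\beta-\alpha)\big),\qquad t\in T,\ \alpha,\beta\in V.\tag{1.1}$$

*Remark 1.* The hypotheses of [2, Theorem 2] provide a certificate. Indeed, if $\Omega$ is convex with interior points, a relation (i) among constraint points alone would make each $v(t_i)\cdot(\beta-\alpha)$ vanish on $\Omega$, which is impossible. Every certificate can be reduced to a minimal one: apply Carathéodory's theorem for cones to $-\lambda_iv(t_i)$, where $t_i\in X_0$.

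*Remark 2.* Condition (1.1), known in optimization as pseudolinearity, says that the level sets of $g(t,\cdot)$ are hyperplane sections of $V$. Thus $y=g(t,\alpha)$ can be written as $A(t,y)\cdot\alpha=B(t,y)$. Examples are linear and generalized rational families, their images under maps with positive derivative, and simple roots of polynomials whose coefficients are affine in $\alpha$.

We will compare the following properties.

**(a)** For all data, every $\alpha$ with a certificate is a local best approximation.

**(b)** Each point of $U$ has a neighborhood $V$ such that, for all data, every local best approximation in $V$ is best in $\Omega\cap V$.

**(c)** There are homogeneous quadratic maps $\Gamma_\alpha:\mathbb R^n\to\mathbb R^n$, analytic in $\alpha$, such that on $T\times U$
$$H(t,\alpha)[\zeta]=v(t,\alpha)\cdot\Gamma_\alpha[\zeta]\quad\text{whenever}\quad v(t,\alpha)\cdot\zeta=0.\tag{1.2}$$

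**(d)** The family $g$ is linearizable.

The comparison is made under this assumption.

**(A)** We have $n\ge3$; $g$ is real analytic on a neighborhood of $T\times U$; $v$ never vanishes; and for each $\alpha$ the components of $v(\cdot,\alpha)$ are linearly independent on $X_0$.

## 2. THE INEQUALITY CONSTRAINT PROBLEM

We begin with two elementary results which do not need (A). The first is a construction of a standard kind; compare [7].

**LEMMA 1.** *Let $t_1,\dots,t_q$ be distinct, at least one lying in $X_0$. Let $\beta_k$ be a nonempty finite sequence, or a sequence tending to $\alpha$, and put $\Delta_k=g(\cdot,\beta_k)-g(\cdot,\alpha)$. If $\lambda_i\Delta_k(t_i)>0$ for all $i,k$, there are data for which $\alpha$ is feasible, (ii) and (iii) of Definition 1 hold, and every $\beta_k$ is feasible and better than $\alpha$.*

*Proof.* Put $S_\pm=\{t_i\mid\pm\lambda_i>0\}$ and $\epsilon_k=\max_T|\Delta_k|$. Choose $\delta_k>0$ so that $\pm\Delta_k>0$ within distance $\delta_k$ of $S_\pm$, different intervals being infinitely far apart. The functions
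$$e_\pm(t)=\sup_k\,2\epsilon_k\min\{1,\operatorname{dist}(t,S_\pm)/\delta_k\}$$
are continuous, vanish exactly on $S_\pm$, and satisfy $-e_+<\Delta_k<e_-$. Take
$$l_j=p_j(\cdot,\alpha)-e_+,\qquad u_j=p_j(\cdot,\alpha)+e_-,\qquad r(\alpha)=E\,\frac{e_--e_+}{e_-+e_+},$$
where $2E\ge\max(e_++e_-)$. Then $\|r(\alpha)\|=E$ and $-E+e_-\le r(\alpha)\le E-e_+$, and the assertions follow. ∎

**THEOREM 1.** *Suppose $\alpha$ has a minimal certificate, and put $y_i(\beta)=\lambda_i(g(t_i,\beta)-g(t_i,\alpha))$ and $M=\{y_1=\dots=y_{q-1}=0\}$.*

(i) *Better feasible points $\beta\to\alpha$ satisfy $v(t_i)\cdot(\beta-\alpha)=o(|\beta-\alpha|)$ for all $i$. Thus the descent directions lie in a proper subspace, whether or not $\Omega$ is convex.*

(ii) *If $y_q\le0$ on $M$ near $\alpha$, then $\alpha$ is a local best approximation. This is always so when $q=n+1$.*

(iii) *Otherwise there are data with the same certificate for which $\alpha$ is not a local best approximation.*

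*Proof.* At a better feasible point all the $y_i$ are nonnegative and their sum is positive. The sum is $o(|\beta-\alpha|)$, which gives (i).

Complete $y=(y_1,\dots,y_{q-1})$ to local coordinates $(y,z)$. Since $\partial y_q/\partial y_i=-1$ at $\alpha$, we have near $\alpha$
$$y_q(0,z)\ge y_q(y,z)+\tfrac12\sum_{i<q}y_i\qquad\text{for }y\ge0.$$
This proves (ii). For (iii), take points of $M$ tending to $\alpha$ with $y_q>0$, increase $y_1,\dots,y_{q-1}$ slightly, and apply Lemma 1. ∎

From now on we assume (A).

**DEFINITION 3.** A *frame* at $\alpha$ is a set of $N\ge n$ interior points $t_i\in T$ which are simple zeros of one function $w_\xi$, and such that any $n-1$ of the $v(t_i)$ are independent. It is *consistent* if there is a vector $\eta$ with
$$v(t_i)\cdot\eta=H(t_i)[\xi],\qquad i=1,\dots,N.\tag{2.1}$$

Any $n-1$ of these equations determine $\eta$ modulo $\xi$. A frame persists under small changes of $(\alpha,\xi)$, its points moving analytically.

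**LEMMA 2.** *If (a) or (b) holds, every frame which meets $X_0$ is consistent.*

*Proof.* By the uniqueness of $\eta$ modulo $\xi$, we may suppose that $N=n$ and $t_n\in X_0$. The equations $g(t_i,\beta)=g(t_i,\alpha)$, $i<n$, define a curve $\beta(s)$ with $\beta(0)=\alpha$ and $\beta'(0)=\xi$. It suffices to show that $g(t_n,\beta(s))$ is constant for small $s$, for then $\eta=-\beta''(0)$ solves (2.1).

Suppose it is not. There is a relation $\sum\lambda_iv(t_i)=0$ with all $\lambda_i\ne0$. For a suitable sign of $\lambda$, the proof of Theorem 1(iii) contradicts (a).

To contradict (b), put $\Delta=g(\cdot,\beta(s))-g(\cdot,\alpha)$ and choose $x_0\in X_0$ with $w_\xi(x_0)\ne0$. For small $s>0$ we have $\Delta(t_n)\ne0$ and $\Delta(x_0)w_\xi(x_0)>0$. Since $w_\xi$ changes sign at $t_n$, there are points $x_1$ arbitrarily near $t_n$ with $\Delta(x_1)w_\xi(x_1)<0$. The vectors $v(x_0),v(t_1),\dots,v(t_{n-1})$ form a basis, so we can write
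$$\operatorname{sign}(\Delta(x_1))\,v(x_1)+\mu_0v(x_0)+\sum_{i<n}\mu_iv(t_i)=0.$$
If $x_1$ is close enough to $t_n$, then $\mu_1,\dots,\mu_{n-1}$ are nonzero. Taking the scalar product with $\xi$ gives $\mu_0\Delta(x_0)>0$.

A small perturbation $\beta$ of $\beta(s)$ preserves the signs of $\Delta(x_0)$ and $\Delta(x_1)$ and makes $\mu_i\Delta(t_i)>0$ for $i<n$. Lemma 1 gives data for which $\beta$ is feasible and better than $\alpha$, while $\alpha$ has a minimal certificate of $n+1$ points. By Theorem 1, $\alpha$ is a local best approximation. As $\beta$ can be arbitrarily close to $\alpha$, (b) fails. ∎

The next fact is known from the theory of hyperplane arrangements [19]. It and Lemmas 4 and 6 hold, with the same proofs, over $\mathbb C$, where the dot denotes the bilinear product.

**LEMMA 3.** *Let $P:\mathbb R^\nu\to\mathbb R^\nu$ be a homogeneous polynomial map of degree $k\ge1$, with $\nu\ge2$. Let $c_1,\dots,c_N$ be vectors, any $\nu$ of them independent, with $N\ge\nu+k$. If $c_i\cdot P(\zeta)=0$ whenever $c_i\cdot\zeta=0$, then $P(\zeta)=Q(\zeta)\zeta$ for a scalar polynomial $Q$.*

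*Proof.* The minors $\zeta_jP_l-\zeta_lP_j$ vanish on each hyperplane $c_i^\perp$. For $\nu=2$ this is the hypothesis. For $\nu>2$ it follows by induction, applied to the restriction of $P$ and the other $N-1$ linear forms to $c_i^\perp$. The minors have degree $k+1<N$, so they vanish identically. Then $\zeta_1$ divides $P_1$, and $Q=P_1/\zeta_1$. ∎

The vectors orthogonal to $v$ are the vectors $Kv$ with $K$ skew-symmetric. Hence (1.2) amounts to finitely many linear equations for $\Gamma$ with coefficients analytic in $(t,\alpha)$, and it can be continued analytically.

**LEMMA 4.** *Fix $\alpha$. Suppose that a frame of $n+2$ points is consistent and remains so under small changes of $\xi$. Then some quadratic map $\Gamma$ satisfies (1.2) on every interval $X_j$ which meets the frame.*

*Proof.* After a linear change of parameters, write $\xi=(\sigma,1)$ with $\sigma$ near $0\in\mathbb R^{n-1}$. Let $\tau_i(\sigma)$ be the points of the frame. The solution of (2.1) can be normalized as $\eta=(F(\sigma),0)$, with $F$ analytic.

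Fix $\sigma_0$, and let $c_i$ consist of the first $n-1$ components of $v(\tau_i(\sigma_0))$. Any $n-1$ of the $c_i$ are independent. On the hyperplane $c_i\cdot(\sigma-\sigma_0)=0$ the zero $\tau_i$ does not move, so by (2.1) the function $c_i\cdot F$ has degree at most two there. Lemma 3, with $\nu=n-1$ and $k=3$, shows that $D^3F(\sigma_0)[\zeta,\zeta,\zeta]$ is a polynomial multiple of $\zeta$.

Differentiating in $\sigma_0$, we find that $D^4F[\zeta,\zeta,\zeta,\omega]$ is parallel to $\zeta$ for every $\omega$. In particular $D^4F[\zeta,\zeta,\zeta,\zeta]=S(\zeta)\zeta$ for a polynomial $S$. Differentiation in $\zeta$ gives
$$4D^4F[\zeta,\zeta,\zeta,\omega]=S(\zeta)\omega+(\partial_\omega S)\zeta.$$
Taking $\omega$ independent of $\zeta$ yields $S=0$. Therefore $D^4F=0$, and
$$F(\sigma)=F_2(\sigma)+Q(\sigma)\sigma,$$
where $F_2$ has degree at most two and $Q$ is a quadratic form.

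Define a homogeneous quadratic map by $\Gamma[(\sigma,1)]=(F_2(\sigma),-Q(\sigma))=\eta-Q(\sigma)\xi$. For each $t$ near $\tau_i(0)$, (2.1) gives (1.2) on an open subset of $v(t)^\perp$, hence on all of it. Analytic continuation in $t$ completes the proof. ∎

We will use Weyl's theorem [17; 10, Chapter III] in the following form. The curvature of a symmetric connection in dimension $n\ge3$ decomposes as
$$R(X,Y)Z=W(X,Y)Z+P(Y,Z)X-P(X,Z)Y+Q(X,Y)Z.$$
Here $P,Q$ are bilinear forms, while $W$ is skew in $X,Y$, satisfies the cyclic identity, and has all contractions zero. If $W$ vanishes identically, there are local coordinates in which the geodesics are the straight lines.

**LEMMA 5.** (i) *Suppose that (1.2) can be solved on $X_0$ for a set of $\alpha$ dense in some nonempty open set. Then it can be solved on $X_0$ for all $\alpha\in U$. The solution with $\operatorname{div}_\zeta\Gamma_\alpha=0$ is unique and analytic in $\alpha$.*

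(ii) *If a frame exists, then (c) implies (d).*

(iii) *Property (d) implies (a) and (b).*

*Proof.* (i) Adding $\ell(\zeta)\zeta$ to $\Gamma$, with $\ell$ linear, leaves (1.2) unchanged and adds $(n+1)\ell$ to the divergence. We may therefore impose the stated normalization.

Given $\alpha_0$, (A) lets us choose $n+2$ points of $X_0$ at which any $n$ of the vectors $v$ are independent. This remains true on a ball $B$ about $\alpha_0$. By Lemma 3, with $\nu=n$ and $k=2$, the equations at these points have full column rank in the normalized $\Gamma$. Their least squares solution is analytic on $B$, and equals the exact solution wherever one exists. If exact solutions on $X_0$ exist densely in an open part of $B$, all the residuals vanish on $B$ by analyticity. The interior of the set of solvability is thus nonempty and closed in $U$, so it is $U$.

(ii) Take the coefficients of $\Gamma_\alpha$ as the Christoffel symbols of a symmetric connection. The covariant Hessian of $g(t,\cdot)$ is $H-v\cdot\Gamma$, which vanishes on $v^\perp$. Hence $\nabla_XY$ is tangent to the level sets whenever $X$ and $Y$ are, and consequently
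$$v(t)\cdot R(\zeta,\xi)\xi=0\qquad\text{for }\zeta,\xi\in v(t)^\perp.$$
At a frame, the map $\zeta\mapsto R(\zeta,\xi)\xi$ on $\mathbb R^n/\mathbb R\xi$ preserves $n$ hyperplanes in general position. It is scalar, by Lemma 3 with $k=1$. Thus $\zeta\wedge\xi\wedge R(\zeta,\xi)\xi=0$ on an open set of $(\alpha,\xi)$, and hence everywhere.

The same identity holds for $W$. So $\zeta\mapsto W(\zeta,\xi)\xi$ is scalar modulo $\xi$, and the scalar is zero because the trace is zero. It follows that $W(\zeta,\xi)\xi=C(\zeta,\xi)\xi$ with $C$ bilinear. Taking the divergence in $\xi$ gives $(n+1)C=0$. Now $W$ is skew in all three arguments, and the cyclic identity gives $W=0$.

Let $V$ be a ball in the coordinates of Weyl's theorem. By (1.2), $(H-v\cdot\Gamma)[\zeta]=(\rho\cdot\zeta)(v\cdot\zeta)$, with $\rho$ continuous. Along a geodesic $\gamma$, the derivative $z$ of $g(t,\gamma(s))$ therefore satisfies $z'=(\rho\cdot\gamma')z$. It vanishes identically or nowhere, which proves (1.1).

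(iii) If $\alpha\in V$ has a certificate and $\beta\in\Omega\cap V$ is better, then (1.1) gives $\sum\lambda_iv(t_i)\cdot(\beta-\alpha)>0$, a contradiction. This proves (a). Also, (1.1) makes each $g(t,\cdot)$ constant or strictly monotone on every segment in $V$. If $\alpha,\beta\in\Omega\cap V$ and $\beta$ is better, every point of $(\alpha,\beta]$ is therefore feasible and better. This proves (b). ∎

**THEOREM 2.** *Assume (A). Suppose that for each $j=0,\dots,m$ there is, at some parameter, a frame of $n+2$ points meeting both $X_0$ and $X_j$. Then (a), (b), (c) and (d) are equivalent.*

*Proof.* Assume (a) or (b), and fix $j$. By Lemmas 2 and 4, (1.2) can be solved on $X_0\cup X_j$ for an open set of $\alpha$. Lemma 5(i) gives a unique normalized solution on $X_0\times U$, which does not depend on $j$. It satisfies (1.2) on $X_j$ for an open set of $\alpha$, hence for all $\alpha$. Thus (c) holds, and Lemma 5 gives the other implications. ∎

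*Remark.* The theorem also applies to one fixed set $\Omega$ as in [2]. Take $m=0$, and let $U$ be a connected open set on which all the constraints are strict. If (A) holds there and $\phi$ has a frame of $n+2$ points, then "weak" can be omitted for every $f$ only if $\phi$ is linearizable on $U$.

The following analytic form of the general position theorem [3, Chapter III] makes frames easy to find.

**LEMMA 6.** *Let $N\ge n-1$ simple zeros of $w_{\xi_0}$ have pairwise nonparallel vectors $v$, and suppose the components of $v$ are independent near each zero. Continue the zeros as functions $\tau_i(\xi)$. Then, for $\xi$ near $\xi_0$ and outside a proper analytic subset, any $n-1$ of the $v(\tau_i)$ are independent.*

*Proof.* Otherwise there is a least $k$, with $3\le k\le n-1$, such that $k$ of the vectors are always dependent. On an open set we then have $\sum_{i\le k}\lambda_iv(\tau_i)=0$, with analytic $\lambda_i\ne0$ and with any $k-1$ of these vectors independent. Let $L\subset\xi^\perp$ be their span. Since $d\tau_i=-v(\tau_i)\cdot d\xi/w_\xi'(\tau_i)$, the points $\tau_1,\dots,\tau_{k-1}$ can be varied independently.

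Vary just one of them, $\tau_i$, and differentiate the relation. As $v'(\tau_i)\notin\xi^\perp$, we find that $v'(\tau_i)$ is a nonzero multiple of $v'(\tau_k)$ modulo $L$. Hence $v'(\tau_1)\in L+\mathbb Rv'(\tau_2)$.

Now fix $\tau_2,\dots,\tau_{k-1}$. Modulo the fixed span of $v(\tau_2),\dots,v(\tau_{k-1}),v'(\tau_2)$, the vector $v(\tau_1)$ is nonzero and has constant direction. It therefore stays in a space of dimension $k<n$ as $\tau_1$ varies, a contradiction. ∎

**EXAMPLE.** Let $\phi=\sum_{k=1}^Kc_ke^{\kappa_kx}$, with $c_k>0$, $0<\kappa_1<\dots<\kappa_K$ and $n=2K\ge4$. A nontrivial tangent function has at most $n-1$ real zeros, counted with multiplicity. Without constraints every minimal certificate has $n+1$ points, so (a) holds.

The family is not linearizable. If it were, the chain rule would give (1.2). Let $\zeta$ have components $c_2e^{\kappa_2x}$ and $-c_1e^{\kappa_1x}$ in the places of $\kappa_1$ and $\kappa_2$, and zeros elsewhere. Then $v(x)\cdot\zeta=0$ and
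$$H(x)[\zeta]=c_1c_2x^2\big(c_2e^{(\kappa_1+2\kappa_2)x}+c_1e^{(2\kappa_1+\kappa_2)x}\big),$$
whereas $v(x)\cdot\Gamma[\zeta]$ is a sum of exponentials with coefficients of degree at most one.

Now let $K\ge3$ and $p_1=\partial\phi/\partial x$. Take a tangent function with $n-1$ interior zeros on $X_0$. Its derivative has at least $n-2$ simple zeros, and $2n-3\ge n+2$. The corresponding vectors are pairwise nonparallel: on each interval by the Haar property, and between the two because $v(x)\parallel v'(y)$ would require $x=y+1/\kappa_k$ for all $k$. By Lemma 6 and Theorem 2, both (a) and (b) fail when bounds on the derivative are admitted.

## 3. THE EQUALITY CONSTRAINT PROBLEM

Let the constraints now be $p_j(\alpha)=0$, $j=1,\dots,m$, where the $p_j$ are analytic with independent gradients and $m=0$ is allowed. As in [2, Section 3], we parametrize a connected piece of $\Omega$ by the implicit function theorem. This gives an unconstrained problem in $n-m$ parameters with the same local best approximations, and the hypotheses of [2, Theorem 4] provide a certificate for it.

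In this section $\phi,U,n$, assumption (A) and properties (a)–(d) refer to the reduced problem, so that $T=[a,b]$. We add one assumption.

**(B)** For each $\alpha$, the entries of $v$ and $H$ extend meromorphically to $x\in\mathbb C$. When they are multiplied by a common factor making $v$ entire and nowhere zero, only countably many pairs $x\ne y$ have $v(x)\parallel v(y)$.

The first requirement is inherited from the unreduced family. The second holds, for instance, when two tangent functions have ratio $x$.

When $\alpha$ is fixed we use the normalization in (B). If all ratios of components of $v$ are rational, we take $v$ to be a polynomial vector and call its degree $d$. Otherwise we put $d=\infty$. Complex frames are defined as in Definition 3, avoiding the poles of $H$.

We need two classical theorems. Radó's theorem [8] says that a continuous function which is holomorphic off its zero set is holomorphic. Borel's theorem [5] says that $\sum P_je^{h_j}=0$, with $P_j$ polynomials and $h_j$ entire functions having nonconstant differences, implies that all $P_j=0$. The use of a tangent hyperplane below is adapted from the monodromy argument for algebraic curves [3, Chapter III].

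**LEMMA 7.** *Assume (A) and (B), and fix $\alpha$. Suppose that a real frame of $n$ points is consistent and remains so under small changes of $\xi$. Then some complex frame of $\min(d,n+2)$ points has the same property.*

*Proof.* Let $\langle z_1,\dots,z_{n-1}\rangle$ be the vector whose scalar product with $z$ is $\det(z,z_1,\dots,z_{n-1})$. For $\mathbf x\in\mathbb C^{n-1}$ put $\xi(\mathbf x)=\langle v(x_1),\dots,v(x_{n-1})\rangle$. Where $\xi(\mathbf x)\ne0$, the induced map to projective space has discrete fibers. Images and inverse images of null sets under it are therefore null.

Call $\xi$ *general* if all zeros of $w_\xi$ are simple, none is a pole of $H$, and any $n-1$ of their vectors are independent. Almost every $\xi$ is general, by Sard's theorem, (B), and Lemma 6 applied to countably many local branches of zeros.

*Step 1.* Let $Z$ be the irreducible component of $\{\det(v(x_1),\dots,v(x_n))=0\}$ containing the given frame. Its frames form a connected manifold $Z^\circ$, whose complement in $Z$ is a proper analytic subset. The direction of $\xi$ is a local coordinate on $Z^\circ$. By analytic continuation, every frame in $Z^\circ$ is consistent.

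If three points $(\mathbf x,y)$ of $Z^\circ$ have the same $\mathbf x$, we have $n+2$ simple zeros satisfying (2.1) with one $\eta$, and this persists as $\xi$ varies. A nearby general $\xi$ then gives the required frame. We may thus suppose that there are never three such points.

*Step 2.* We claim that if $\xi(\mathbf x_0)\ne0$, then $Z$ has a point $(\mathbf x_0,y)$, unless $d<\infty$ and $w_{\xi(\mathbf x_0)}$ has degree less than $d$.

Let $G$ be an entire function generating the ideal of $Z$, and let $D$ be the connected open set of $\mathbf x$ with $G(\mathbf x,\cdot)\not\equiv0$. It contains $\mathbf x_0$. For almost every $\mathbf x$, all zeros of $G(\mathbf x,\cdot)$ come from $Z^\circ$ and are simple. By Hurwitz's theorem, the greatest number $k$ of zeros for $\mathbf x\in D$, counted with multiplicity, is 1 or 2. It is attained on an open set $D_k$.

Near any point of $D$, choose $c$ at a positive distance from all the zeros $y_j$. The function equal to $\prod(y_j-c)^{-1}$ on $D_k$, and to zero elsewhere, is continuous, since a zero must escape to infinity at the boundary of $D_k$. By Radó's theorem it is holomorphic. Thus $D\setminus D_k$ is a proper analytic subset, and the bounded symmetric functions of the $(y_j-c)^{-1}$ extend across it. The closure $\bar Z$ of $Z$ in $D\times\mathbb P^1$ is consequently analytic, and has a point above $\mathbf x_0$.

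Suppose this point is $(\mathbf x_0,\infty)$. Near a general point of the divisor $y=\infty$, the normalization of $\bar Z$ has coordinates $(t,s)\in\mathbb C\times\mathbb C^{n-2}$ with $y=t^{-e}$ for some integer $e\ge1$. The vector $\xi(t,s)=\xi(\mathbf x(t,s))$ is holomorphic and orthogonal to $v(t^{-e})$. For a suitable fixed $t\ne0$, its directions fill an open part of that hyperplane. We can therefore choose $s_1,\dots,s_{n-1}$ so that
$$\langle\xi(t,s_1),\dots,\xi(t,s_{n-1})\rangle\not\equiv0.$$
This vector is holomorphic at $t=0$ and parallel to $v(t^{-e})$. Hence the ratios of the components of $v$ are rational, and $d<\infty$. Dividing $v(y)\cdot\xi(\mathbf x)=0$ by $y^d$ and passing to $(\mathbf x_0,\infty)$ shows that $w_{\xi(\mathbf x_0)}$ has degree less than $d$. The claim follows.

*Step 3.* For $x\in\mathbb C$ and $J=(z_1,\dots,z_{n-3})$, put
$$\xi_0=\langle v(x),v'(x),v(z_1),\dots,v(z_{n-3})\rangle.$$
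These vectors span $\mathbb C^n$. Otherwise a nonzero vector $u$ would satisfy $u\wedge v(x)\wedge v'(x)=0$ for all $x$, and $v$ would lie in a plane.

There is a nonempty open set of $(x,J)$ on which $w_{\xi_0}$ is nontrivial, has at least $\min(d,n+2)$ zeros with multiplicity, and has degree $d$ if $d<\infty$. For finite $d$ this follows from the spanning property. For $d=\infty$, choose $n+1$ of the $\xi_0$, any $n$ of them independent. The corresponding functions satisfy a linear relation with no vanishing proper subsum. If each had finitely many zeros, Borel's theorem would make their ratios rational. So one of them has infinitely many zeros, and Hurwitz's theorem supplies the open set.

Almost every $(x,J)$ has two further properties.

First, $x$ is exactly a double zero of $w_{\xi_0}$, and all other zeros are simple. The assertion about $x$ follows from the independence of the components of $v$. Outside a null set of $(x,J)$, any multiple zero $y$ continues as a holomorphic function of $(x,J)$ which remains a multiple zero. Differentiation gives $v(y)\cdot d\xi_0=0$, and likewise $v(x)\cdot d\xi_0=0$. The map from $(x,J)$ to the direction of $\xi_0$ has discrete fibers, so $\xi_0$ and its derivatives span a hyperplane almost everywhere. Thus $v(y)\parallel v(x)$, and (B) gives $y=x$ outside a null set.

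Second, the span of the vectors at $x$ and $J$ contains $v(z)$ for no other point $z$. Indeed, by Fubini's theorem, almost every $(x,J)$ consists of zeros belonging to some general $\xi$.

Fix $(x,J)$ with all these properties.

*Step 4.* For $\xi$ near $\xi_0$, the double zero splits into zeros $x^+,x^-$. We keep the same names for the simple zeros as they move. Let $z$ be a zero of $w_{\xi_0}$ other than $x$ and the points of $J$. Then $\xi(x,J,z)$ is a nonzero multiple of $\xi_0$, and Step 2 gives a point $(x,J,z,y)\in Z$.

By Hurwitz's theorem, for $\xi$ near $\xi_0$ there are zeros $y^\pm$ of $w_\xi$ near $y$ with $(x^\pm,J,z,y^\pm)\in Z$. For almost every such $\xi$, both points lie in $Z^\circ$. If $y=x$, then $y^+=x^-$. If $y\ne x$, then $y$ is simple, so $y^+=y^-$ and the two consistent frames share $n-1$ points. In either case (2.1) is solvable at $x^+,x^-,J,z$.

For general $\xi$, the $n-1$ points $x^+,x^-,J$ determine $\eta$ modulo $\xi$. Using $\min(d,n+2)-n+1$ choices of $z$, we obtain a frame of the required size. It is consistent for almost all nearby $\xi$, hence for all of them by continuity. ∎

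Suppose now that, for some $\alpha$, a nontrivial tangent function $w$ has $n$ distinct zeros in $(a,b)$. Choose a tangent function $\tilde w$ vanishing at none of them. For small $\epsilon$, one of $w\pm\epsilon\tilde w$ splits at least half of the zeros of even order among them, and so has at least $n$ sign changes. Sard's theorem, (B) and Lemma 6 then give a real frame of $n$ points. Such frames exist for all $\alpha$ in an open set $O$.

Assume (a) or (b), so that these frames are consistent by Lemma 2. We verify the hypothesis of Lemma 5(i) in two cases.

Suppose first that the parameters with $d\ge n+2$ are dense in $O$. At each of them, Lemma 7 and the complex form of Lemma 4 give a complex solution of (1.2). It is valid on $[a,b]$ by continuation, and its real part is a real solution.

Otherwise $d\le n+1$ on a nonempty open subset of $O$. For any $N$, the condition $d\le N$ is closed in $\alpha$: it says that the linear system
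$$P(x)\wedge v(x,\alpha)=0,\qquad x\in[a,b],$$
has a nonzero polynomial solution of degree at most $N$. Hence $d$ is constant on a smaller open set. There the solution $P(x,\alpha)$ of degree $d$ is unique up to a scalar, and can locally be chosen real and analytic in $\alpha$.

The original gradient is $v=cP$, with $c(x,\alpha)\ne0$. Differentiating in $\alpha$ gives, whenever $P(x)\cdot\xi=0$,
$$H(x)[\xi]=c\,h_\xi(x),\qquad h_\xi=\sum_{i,j}\xi_i\xi_j\,\partial P_i/\partial\alpha_j.$$
Here $h_\xi$ is a polynomial in $x$ of degree at most $d$. Apply Lemma 7 with $P,h$ in place of $v,H$. For an open set of complex $\xi$, some $h_\xi-P\cdot\eta$ vanishes at all $d$ zeros of $P\cdot\xi$, and so is a constant multiple of $P\cdot\xi$. Thus $h_\xi$ lies in the span of the components of $P$ for these $\xi$, and hence for all $\xi$. Its coordinates in that span are quadratic in $\xi$, and they solve (1.2).

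In both cases Lemma 5(i) gives (c), and the rest of Lemma 5 gives the other implications. Finally, if all tangent spaces are Haar spaces on $[a,b]$, every minimal certificate has $n+1$ points and Theorem 1 applies. This establishes the following theorem, of which part (ii) is classical [6, 18].

**THEOREM 3.** *Let the reduced family have $n$ parameters and satisfy (A) and (B).*

(i) *If, for at least one $\alpha$, a nontrivial tangent function has $n$ distinct zeros in $(a,b)$, then (a), (b), (c) and (d) are equivalent. In particular, "weak" can be omitted from [2, Theorem 4] for every $f$ if and only if the reduced family is linearizable throughout $U$.*

(ii) *If no nontrivial tangent function has $n$ distinct zeros in $[a,b]$, for any $\alpha$, then (a) holds.*

*Remark 1.* The number $n$ in (i) cannot be replaced by $n-1$. The exponential sums of Section 2 satisfy (A), (B) and (a), and have tangent functions with $n-1$ interior zeros, but they are not linearizable.

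*Remark 2.* We have not decided whether $n+2$ can be lowered in Theorem 2, where (B) is not assumed and inequality constraints may be present. Nor does Theorem 3 cover families whose tangent spaces are all Haar on $(a,b)$ but not all Haar on $[a,b]$. In these cases Theorem 1 still gives an exact criterion for each certificate, but we make no assertion about the form of the family.

## REFERENCES

1. M. A. AKIVIS, Webs and almost-Grassmann structures, *Siberian Math. J.* **23** (1982), 763–770.
2. D. O. ANDREASSEN AND G. A. WATSON, Nonlinear Chebyshev approximation subject to constraints, *J. Approximation Theory* **18** (1976), 241–250.
3. E. ARBARELLO, M. CORNALBA, P. A. GRIFFITHS, AND J. HARRIS, "Geometry of Algebraic Curves," Vol. I, Springer, New York, 1985.
4. J. F. BONNANS AND A. SHAPIRO, "Perturbation Analysis of Optimization Problems," Springer, New York, 2000.
5. É. BOREL, Sur les zéros des fonctions entières, *Acta Math.* **20** (1897), 357–396.
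6. D. BRAESS, "Nonlinear Approximation Theory," Springer, Berlin, 1986.
7. B. BROSOWSKI, "Nicht-lineare Tschebyscheff-Approximation," Bibliographisches Institut, Mannheim, 1968.
8. E. M. CHIRKA, "Complex Analytic Sets," Kluwer, Dordrecht, 1989.
9. M. V. DOLGOPOLIK, A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev problems with cone constraints, arXiv:2003.01759.
10. L. P. EISENHART, "Non-Riemannian Geometry," Amer. Math. Soc., New York, 1927.
11. V. V. GOLDBERG, "Theory of Multicodimensional $(n+1)$-Webs," Kluwer, Dordrecht, 1988.
12. V. V. GOLDBERG AND V. V. LYCHAGIN, Geodesic webs of hypersurfaces, arXiv:0812.2126.
13. S. GUO, L. GUTH, A. NADJIMZADAH, M. SHEN, AND R. ZHANG, Curved Kakeya problems and the projective geometry of paths, arXiv:2607.27629.
14. W. KRABS, Über differenzierbare asymptotisch konvexe Funktionenfamilien bei der nicht-linearen gleichmäßigen Approximation, *Arch. Rational Mech. Anal.* **27** (1967), 275–288.
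15. G. MEINARDUS AND D. SCHWEDT, Nicht-lineare Approximationen, *Arch. Rational Mech. Anal.* **17** (1964), 297–326.
16. L. PIRIO, Sur la linéarisation des tissus, arXiv:0811.1810.
17. H. WEYL, Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung, *Nachr. Ges. Wiss. Göttingen* (1921), 99–112.
18. D. WULBERT, Uniqueness and differential characterization of approximations from manifolds of functions, *Amer. J. Math.* **93** (1971), 350–366.
19. S. YUZVINSKY, A free resolution of the module of derivations for generic arrangements, *J. Algebra* **136** (1991), 432–438.
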